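# Near-Convexity and Polynomial-Time Approximation of Measurement Error Variable Selection with Log-Concave Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variables can be selected by adding normal measurement error to the predictors and distributing a fixed total precision so that prediction suffers least. In the normal linear model this problem is convex and yields the LASSO. In nonlinear models it can have arbitrarily bad local minima. We prove that for every log-concave predictor density and every square-integrable regression function, the excess squared prediction error lies between an explicit convex function of the precisions and $\kappa=1.2984\ldots$ times that function. The constant in this comparison is sharp.

For bounded responses we obtain a polynomial-time algorithm whose error is at most $\kappa$ times the global minimum, plus any prescribed tolerance. It requires the ability to simulate the predictors, to impute them from noisy measurements, and to draw a response at a given point. Approximation factors arbitrarily close to one are unattainable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumptions we give consequences for subset selection and classification.

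**Key words and phrases:** Approximation algorithm; Bayes rule; Convex relaxation; Heat flow; Imputation; LASSO; Log-concave density; Model selection.

## 1 Introduction

Stefanski, Wu, and White (2014), hereafter SWW, derived a selection method from a game. An oracle is forced to contaminate the predictors, and does so in the way that least reduces their predictive power. The variables it measures precisely are the important ones. SWW showed that in the normal linear model the solution is the LASSO, and they proposed the game as a generalization of the LASSO to models without coefficients.

Much of the value of the LASSO comes from its convexity. SWW observed that convexity is lost in the other cases of interest, and they used local optimizers. This leaves open whether their generalization is any more tractable than a search over subsets.

We show that convexity survives, up to a universal constant, whenever the predictors have a log-concave density. This covers all nonsingular normal distributions and all uniform distributions on convex bodies. No condition is placed on the correlations, and the regression function need not be sparse, additive, or continuous. There are three main results.

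1. The oracle's excess squared error is within the factor $\kappa<1.3$ of an explicit convex function (Theorem 1).
2. For bounded responses, simulating measurement error and imputation solves the oracle's problem in polynomial time, to within the factor $\kappa$ and an additive tolerance (Theorem 2).
3. Some factor greater than one is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for normal predictors (Theorem 3).

Our criterion is that of the oracle's game, in which predictions are made from the contaminated predictors. The kernel classifier of SWW evaluates such predictions at the error-free data, and we make no claim about that variant. Also, our algorithm draws responses at points that it generates. It applies to a fitted model, a simulator, or a sequential experiment, but not directly to a fixed training sample.

Section 2 defines the criterion and its convex companion. Section 3 contains the main results and Section 4 treats classification. Section 5 is a summary, and proofs are in the Appendix.

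## 2 Measurement Error and Convexity

### 2.1 The Selection Criterion

Let $X\in\mathbb R^p$ have density $\rho$, with components of mean zero and variance one. Let $Y\in\mathbb R^q$ be square integrable and put $f(x)=E(Y\mid X=x)$. In classification, $Y$ is the vector of class indicators. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$.

For precisions $\lambda\in[0,\infty)^p$, the measurement $W_\lambda$ has components $\sqrt{\lambda_j}X_j+Z_j$, where $Z\sim N(0,I)$ is independent of $(X,Y)$. This amounts to observing $X_j$ with error variance $1/\lambda_j$, and $\lambda_j=0$ deletes $X_j$. The best predictor of $Y$ from $W_\lambda$ has mean squared error $\sigma^2+L(\lambda)$, where $\sigma^2=E|Y-f(X)|^2$ and

$$L(\lambda)=E\big|f(X)-E\{f(X)\mid W_\lambda\}\big|^2. \tag{1}$$

The oracle minimizes $L$ over $\mathcal P_\tau=\{\lambda\ge0:\sum_j\lambda_j\le\tau\}$. Denote the minimum by $L^*(\tau)$.

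Local optimization can fail badly. For independent normal predictors and $f(x)=x_1x_2+x_3$,

$$L(\lambda)=1-\frac{\lambda_1\lambda_2}{(1+\lambda_1)(1+\lambda_2)}+\frac1{1+\lambda_3}.$$

For every $\tau$ the point $(0,0,\tau)$ is a strict local minimum with $L>1$, whereas $L^*(\tau)\to0$ as $\tau\to\infty$.

### 2.2 A Convex Companion

Let $\mathcal G$ consist of the locally Lipschitz functions $g:\mathbb R^p\to\mathbb R^q$ such that $g$ and all $\partial_jg$ are in $L^2(\rho)$. With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, define

$$\mathcal E_\lambda(g)=\sum_{j=1}^p\frac{\|\partial_jg\|^2}{\lambda_j},\qquad K(\lambda)=\inf_{g\in\mathcal G}\big\{\|f-g\|^2+\mathcal E_\lambda(g)\big\}. \tag{2}$$

The expression in braces is jointly convex in $(g,\lambda)$, so $K$ is convex. It is also nonincreasing in each $\lambda_j$. We write $L_u$ and $K_u$ when $f$ is replaced by another function $u$.

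By the Cauchy–Schwarz inequality, the infimum of $K$ over $\mathcal P_\tau$ is

$$K^*(\tau)=\inf_{g\in\mathcal G}\Big\{\|f-g\|^2+\frac{B(g)^2}{\tau}\Big\},\qquad B(g)=\sum_j\|\partial_jg\|. \tag{3}$$

The penalty $B$ was introduced for nonparametric selection by Rosasco et al. (2013).

### 2.3 Relationship to LASSO

Suppose that $X\sim N(0,V)$ and $f(x)=\beta^Tx$. Given $g$, let $b=E\nabla g(X)$. By Stein's identity, $b^Tx$ is the projection of $g$ on the linear functions. Replacing $g$ by $b^Tx$ therefore increases neither term in (2). The best predictor from $W_\lambda$ is also linear, and hence

$$K(\lambda)=L(\lambda)=\min_b\Big\{(\beta-b)^TV(\beta-b)+\sum_j b_j^2/\lambda_j\Big\}.$$

Now (3) is the LASSO with a squared penalty. This is the equivalence found by SWW; see also Grandvalet (1998). We ask how much of the identity $K=L$ remains outside this model.

## 3 Nonparametric Regression

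Bishop (1995) related input noise to a derivative penalty through a small-noise expansion. Such expansions do not cover selection, where most error variances are very large. White, Stefanski, and Wu (2017) applied measurement error selection to kernel regression. Ruan, Liu, and Jordan (2021, 2025) analyzed stationary points of related nonconvex kernel criteria under independence conditions. Efficient reductions to a few variables or directions by querying a function are known for the uniform distribution on the discrete cube (De, Mossel, and Neeman, 2019; Iyer, Tal, and Whitmeyer, 2021) and for the standard normal distribution (Diakonikolas et al., 2024). We know of no earlier polynomial-time guarantee for minimizing (1) with a general $f$.

The closest mathematical work concerns the heat flow. For log-concave $\rho$, Klartag and Putterman (2021) proved that the second moment of $E\{u(X)\mid X+\sqrt tZ\}$ is log-convex in $t$. Klartag and Ordentlich (2024) bounded the maximal correlation of $X$ and $X+\sqrt tZ$ on both sides in terms of the Poincaré constant. Lemma 1 collects two facts familiar in that literature. Lemma 2 strengthens the scalar inequality of Klartag and Putterman to a matrix inequality, by combining their derivative formulas with complex interpolation.

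### 3.1 Near-Convexity

The two lemmas do not require standardized predictors.

**Lemma 1.** *(i) Let $\rho$ be any density and $m$ a bounded measurable function. Then $g(x)=E\{m(W_\lambda)\mid X=x\}$ belongs to $\mathcal G$, and*
$$\|f-g\|^2+\mathcal E_\lambda(g)\le E|f(X)-m(W_\lambda)|^2.$$
*In particular $K\le L$.*

*(ii) If $\rho$ is log-concave and all $\lambda_j>0$, then $L_g(\lambda)\le\mathcal E_\lambda(g)$ for every $g\in\mathcal G$.*

**Lemma 2.** *Let $\rho$ be log-concave, and let $u_1,\dots,u_r\in C_c^\infty(\mathbb R^p)$ be real and orthonormal in $L^2(\rho)$. Let $G(t)$ be the second-moment matrix of the variables $E\{u_i(X)\mid X+\sqrt tZ\}$, and put $A_{ik}=E\{\nabla u_i(X)^T\nabla u_k(X)\}$. Then $-\log G(1)\preceq A$.*

Define
$$\kappa=\max_{a>0}\frac{(1+a)(1-e^{-a})}{a}=1.2984\ldots$$

**Theorem 1.** *If $\rho$ is log-concave, then for every $f\in L^2(\rho)$ and every $\lambda\in[0,\infty)^p$,*
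$$K(\lambda)\le L(\lambda)\le\kappa K(\lambda).$$
*Neither inequality can be improved, even for a single normal predictor.*

**Notes.**

**i)** Both $K$ and $L$ are infima of integrals of nonnegative functions against $\rho$. Hence, if $a\rho_0\le\rho\le b\rho_0$ for a log-concave density $\rho_0$, the theorem holds with $\kappa b/a$ in place of $\kappa$.

**ii)** Some condition on $\rho$ is needed for any convex approximation. Ignoring a common scale factor, let $X=SZ'$, where $Z'\sim N(0,I_p)$ and $S$ is independent and uniform on $\{1,2\}$. Let $f$ be the indicator of $|x|^2>2.5p$, which agrees with the indicator of $S=2$ with probability tending to one as $p\to\infty$. Unit precision on any $k$ predictors gives $L\le C/k+o(1)$, by Chebyshev's inequality. The average of these allocations has $\lambda_j=k/p$. There the laws of $W_\lambda$ given $S=1$ and $S=2$ have Kullback–Leibler divergence $O(k^2/p)$, so $L\to1/4$. Thus no universal constant compares $L$ with a convex function for mixtures of two normals.

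### 3.2 Monte Carlo Evaluation

Definition (2) involves an optimization over functions of $p$ variables. It can be avoided by simulation. We assume that three kinds of draws are available:

- **(S1)** a draw of $X$;
- **(S2)** a draw of $X$ given $W_\lambda=w$, which we call an imputation;
- **(S3)** a draw of $Y$ given $X=x$.

For normal predictors, (S1) and (S2) are normal draws. In general they are log-concave sampling problems, for which see Lovász and Vempala (2007).

Fix $0<h<1$ and draw $X^{(0)}$. Obtain $X^{(k+1)}$ by measuring $X^{(k)}$ with precisions $\lambda/h$ and then imputing. This chain is the proximal sampler of Lee, Shen, and Tian (2021). Stop at an independent time $N$ with $P(N=k)=h(1-h)^{k-1}$, $k\ge1$. Draw conditionally independent responses $Y'$ at $X^{(0)}$ and $Y''$ at $X^{(N)}$, and put
$$\xi_h(\lambda)=\tfrac12|Y'-Y''|^2 .$$

**Lemma 3.** *If $\rho$ is log-concave and all $\lambda_j>0$, then*
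$$K(\lambda)\le E\xi_h(\lambda)-\sigma^2\le \frac{K(\lambda)}{1-h}.$$

The case $h=1$ would estimate $\sigma^2+L(\lambda)$. Thus replacing one large measurement error by many small ones removes the nonconvexity, with a relative error that does not depend on $p$, $\rho$, or $f$.

### 3.3 Global Optimization

The algorithm is a derivative-free form of the method of Frank and Wolfe (1956). Given $0<\varepsilon\le1/8$ and $0<\gamma<1$, set
$$\alpha=\frac{\varepsilon^2}{p},\quad \delta=\alpha\varepsilon,\quad h=\frac\delta4,\quad M=\Big\lceil\frac2\alpha\log\frac1\varepsilon\Big\rceil,\quad R=\Big\lceil\frac8{\delta^2}\log\frac{2pM}\gamma\Big\rceil.$$
Let $v^j=\tau\{(\varepsilon/p)\mathbf 1+(1-\varepsilon)\mathbf e_j\}$, where $\mathbf e_j$ is the $j$th unit vector.

1. Start from $\lambda=(\tau/p)\mathbf 1$.
2. For each $j$, form $\lambda^{(j)}=(1-\alpha)\lambda+\alpha v^j$ and average $R$ fresh copies of $\xi_h(\lambda^{(j)})$.
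3. Replace $\lambda$ by the candidate with the smallest average.
4. After $M$ rounds of Steps 2 and 3, return the current vector $\hat\lambda\in\mathcal P_\tau$.

**Theorem 2.** *Suppose that $\rho$ is log-concave, $|Y|\le1$, and (S1)–(S3) are available. With probability at least $1-\gamma$, we have $K(\hat\lambda)\le K^*(\tau)+10\varepsilon$. On this event,*
$$L(\hat\lambda)\le\kappa L^*(\tau)+13\varepsilon,$$
*and for every $b\ge1$,*
$$L(b\hat\lambda)\le(1+1/b)\{L^*(\tau)+10\varepsilon\}.$$
*The expected number of draws is $O\big(p^5\varepsilon^{-11}\log^2\{p/(\varepsilon\gamma)\}\big)$, uniformly in $\tau$, $\rho$, and $f$.*

The exponents are large and we have not tried to reduce them. The second bound shows that the factor $\kappa$ can be traded for a larger budget. With the budget fixed, some loss is unavoidable.

**Theorem 3.** *There is an $\varepsilon_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$ on every instance, a $\lambda\in\mathcal P_\tau$ with*
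$$L(\lambda)\le(1+\varepsilon_0)L^*(\tau)+\varepsilon_0 .$$
*This holds even if $X$ is nonsingular normal with known covariance and $Y$ is an explicitly given polynomial in $X$ of degree six, truncated to $[-1,1]$.*

### 3.4 From Precisions to Subsets

To obtain a set of variables, put $\omega=48\log^2(1+131\tau/\varepsilon)$ and include each $j$ in $S$ independently with probability $\min(1,\omega\hat\lambda_j)$. The analysis compares noise with deletion one coordinate at a time, as in Polyanskiy and Wu (2017).

**Corollary 1.** *Under the assumptions of Theorem 2, fix $\hat\lambda$ in the event described there. Then $E|S|\le\omega\tau$ and*
$$E\big|f(X)-E\{f(X)\mid S,X_S\}\big|^2\le\kappa K^*(\tau)+14\varepsilon .$$

For example, if $g\in\mathcal G$ depends on $s$ variables and $\sum_j\|\partial_jg\|^2\le C$, then $B(g)^2\le sC$. Take $\tau=sC/\varepsilon$. By (3), the method selects on average at most $\omega sC/\varepsilon$ variables and has expected excess error at most $\kappa\|f-g\|^2+16\varepsilon$, for every such $g$. The number of draws does not depend on $s$, whereas exhaustive search examines $\binom ps$ subsets.

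## 4 Nonparametric Classification

For class indicators, $\sigma^2+L(\lambda)$ is the Brier score, so Section 3 applies directly. We now consider the log-likelihood, on which SWW based their classifier, and then other losses.

### 4.1 The Log-Likelihood

In this subsection only, code a binary response as $Y=\pm1$. Let $\ell(\lambda)=-E\log P(Y\mid W_\lambda)$, and let $\Phi$ be the standard normal distribution function. Define
$$J(\lambda)=\inf\Big\{-E\log\Phi\big(Yu(X)\big):\ \{u(x)-u(x')\}^2\le\sum_j\lambda_j(x_j-x_j')^2\ \text{ for all }x,x'\Big\}.$$
The objective is convex in $u$ and the constraint is convex in $(u,\lambda)$, so $J$ is convex.

**Theorem 4.** *There is a universal constant $C$ such that, for every log-concave $\rho$, every binary response, and every $\lambda\in(0,\infty)^p$,*
$$J(\lambda)\le\ell(\lambda)\le CJ(\lambda).$$

We do not have an analogue of Lemma 3 for $J$. The algorithmic guarantees below use $K$ instead.

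### 4.2 Misclassification and Other Losses

Let $\mathrm{err}(\lambda)$ be the error rate of the Bayes rule based on $W_\lambda$. Every probability vector $m$ satisfies
$$1-\max_km_k\le1-|m|^2\le2(1-\max_km_k).$$
Hence $\mathrm{err}\le\sigma^2+L\le2\,\mathrm{err}$. On the event in Theorem 2, for any number of classes,
$$\mathrm{err}(\hat\lambda)\le2\kappa\min_{\lambda\in\mathcal P_\tau}\mathrm{err}(\lambda)+13\varepsilon .$$

With a larger budget the factor disappears, and one allocation serves for all bounded losses. The idea of a single solution for many losses comes from the omnipredictors of Gopalan et al. (2022). Represent a decision problem by a compact convex subset $\mathcal C$ of the unit ball of $\mathbb R^q$, in which action $a$ earns $a^TY$. Its value is
$$U_{\mathcal C}(\lambda)=E\max_{a\in\mathcal C}a^TE(Y\mid W_\lambda).$$
When $\mathcal C$ is the probability simplex, $U_{\mathcal C}=1-\mathrm{err}$.

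**Theorem 5.** *Under the assumptions of Theorem 2, let $0<\varepsilon\le1$ and run the algorithm with budget $\tau/\varepsilon^2$ and tolerance $\varepsilon^2/10$. Put $\tilde\lambda=\hat\lambda/\varepsilon^4$, which has total precision $\tau/\varepsilon^6$. With probability at least $1-\gamma$, simultaneously for all $\mathcal C$,*
$$U_{\mathcal C}(\tilde\lambda)\ge\sup_{\lambda\in\mathcal P_\tau}U_{\mathcal C}(\lambda)-6\varepsilon .$$

**Note.** Mixing predicted probabilities with the uniform distribution at rate $\eta$ costs at most $-\log(1-\eta)$ in log-likelihood. It also bounds the norm of the vector of log-probabilities by $\sqrt q\log(q/\eta)$. So the expected log-likelihood at $\tilde\lambda$ falls short of its maximum over $\mathcal P_\tau$ by at most $6\varepsilon\sqrt q\log(q/\eta)-\log(1-\eta)$.

## 5 Summary

The equivalence of measurement error selection and the LASSO is the linear case of a comparison that holds for every regression function under every log-concave predictor density. Given simulation access and a bounded response, the comparison yields a constant-factor solution of the oracle's game in polynomial time. The algorithm uses only simulated measurement error and imputation, which supports the suggestion of SWW that the approach would be carried further by Monte Carlo methods.

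Three questions remain. The best factor attainable in polynomial time lies between $1+\varepsilon_0$ and $\kappa$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and we have not determined it. It is not known whether a number of responses logarithmic in $p$ would suffice. Finally, well-separated mixtures, which are common in discriminant analysis, need a different argument in view of Note ii) in Section 3.1.

## Appendix: Proofs

Both $K$ and $L$ are sums over the components of $f$, so we take $q=1$ in A.1–A.4. Write $\Lambda=\operatorname{diag}(\lambda)$.

### A.1 Proof of Lemma 1

(i) The function $g(x)=E\,m(\Lambda^{1/2}x+Z)$ is smooth and bounded, with bounded derivatives
$$\partial_jg(x)=\sqrt{\lambda_j}\,E\{Z_j\,m(\Lambda^{1/2}x+Z)\}.$$
The variables $1,Z_1,\dots,Z_p$ are orthonormal, so Bessel's inequality gives
$$\sum_j\{\partial_jg(x)\}^2/\lambda_j\le\operatorname{Var}\{m(W_\lambda)\mid X=x\}.$$
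Also, $E\{f(X)-m(W_\lambda)\}^2=\|f-g\|^2+E\operatorname{Var}\{m(W_\lambda)\mid X\}$. This proves the inequality. The infimum of its right side over bounded $m$ is $L(\lambda)$.

(ii) Given $W_\lambda$, the density of $X$ is a log-concave function times $\exp(-x^T\Lambda x/2)$. For such a density, the inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}g\le E(\nabla g^T\Lambda^{-1}\nabla g)$. Average over $W_\lambda$. ∎

### A.2 Proof of Lemma 2

Let $\rho_t$ be the density of $X+\sqrt tZ$, which is log-concave, and let $\mathcal L_t=\Delta+\nabla\log\rho_t\cdot\nabla$. For $a\in\mathbb R^r$ put
$$v_a(w)=E\Big\{\sum_ia_iu_i(X)\,\Big|\,X+\sqrt tZ=w\Big\},$$
so that $b^TG(t)a=\int v_av_b\,\rho_t$.

For log-concave $\rho$, functions $u_i\in C_c^\infty$, and $t>0$, Klartag and Putterman (2021, Lemma 2.2, Proposition 2.3, and equations (32)–(33)) justify the following identities. The first is the polarized form of theirs.
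$$b^TG'(t)a=-\int\nabla v_a\cdot\nabla v_b\,\rho_t=\int v_b\,\mathcal L_tv_a\,\rho_t,$$
$$a^TG''(t)a=\int\big\{\|\nabla^2v_a\|_{HS}^2-2\nabla v_a^T(\nabla^2\log\rho_t)\nabla v_a\big\}\rho_t,$$
$$\int(\mathcal L_tv_a)^2\rho_t=\int\big\{\|\nabla^2v_a\|_{HS}^2-\nabla v_a^T(\nabla^2\log\rho_t)\nabla v_a\big\}\rho_t.$$
Since $\nabla^2\log\rho_t\preceq0$, it follows that
$$a^TG''a+4b^TG'a+4b^TGb\ \ge\ \int(\mathcal L_tv_a+2v_b)^2\rho_t\ \ge\ 0. \tag{A1}$$

Lemma 1(ii), with every $\lambda_j=1/t$, gives
$$I-tA\preceq G(t)\preceq I. \tag{A2}$$
Thus $G$ is continuous at zero, with $G(0)=I$. Gaussian convolution is injective on integrable functions, so $G(1)$ is positive definite. Put $H=-\log G(1)\succeq0$.

Fix $c_0\in\mathbb R^r$. For $z=t+is$ with $0\le t\le1$, define
$$c(z)=e^{zH/2}c_0,\qquad y(t,s)=c(z)^*G(t)c(z).$$
The function $y$ is bounded and continuous on this strip. It equals $|c_0|^2$ on both boundary lines, because $e^{isH/2}$ is unitary and $G(1)=e^{-H}$. Writing $\dot c=dc/dz$, we have in the interior
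$$y_{tt}+y_{ss}=c^*G''c+4\operatorname{Re}(\dot c^*G'c)+4\dot c^*G\dot c .$$
This is nonnegative, by (A1) applied to the real parts and to the imaginary parts of $(c,\dot c)$.

For $\eta>0$, the function $y+\eta(t^2-\cos t\cosh s)$ has positive Laplacian and tends to $-\infty$ as $|s|\to\infty$. Its maximum is therefore on the boundary and is at most $|c_0|^2+\eta$. Letting $\eta\to0$ gives $y\le|c_0|^2$.

Take $s=0$. Since $c_0$ is arbitrary, $G(t)\preceq e^{-tH}$. Together with (A2), this gives $(I-e^{-tH})/t\preceq A$. Let $t\downarrow0$. ∎

### A.3 Proof of Theorem 1

The lower bound is Lemma 1(i). For the upper bound, first let all $\lambda_j>0$. Replacing $X$ by $\Lambda^{1/2}X$, we may assume that $\lambda=\mathbf 1$. We must show that
$$L(\mathbf 1)\le\kappa\{\|f-g\|^2+\mathcal E_{\mathbf 1}(g)\}\quad\text{for all } g\in\mathcal G .$$
Both sides are continuous in $f\in L^2(\rho)$. By cutoff and mollification, $g$ and its gradient can be approximated in $L^2(\rho)$ using functions in $C_c^\infty$. We may therefore assume that $f,g\in C_c^\infty$.

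Apply Lemma 2 to an orthonormal basis of the span of $f$ and $g$. Let $a$ and $b$ be their coordinate vectors, and let $H=-\log G(1)$. The definition of $\kappa$, applied to the eigenvalues of $H$, gives
$$L(\mathbf 1)=a^T(I-e^{-H})a\le\kappa\,a^TH(I+H)^{-1}a=\kappa\min_{c}\{|a-c|^2+c^THc\}.$$
Since $H\preceq A$, the minimum is at most $|a-b|^2+b^TAb=\|f-g\|^2+\mathcal E_{\mathbf 1}(g)$.

Now allow zero precisions. The law of $(X,W_\lambda)$ is continuous in $\lambda$ in total variation. Hence $L$ is continuous for bounded $f$, and by uniform approximation for all $f\in L^2(\rho)$. Let $t\downarrow0$ in
$$L(\lambda+t\mathbf 1)\le\kappa K(\lambda+t\mathbf 1)\le\kappa K(\lambda).$$

Section 2.3 gives equality in the lower bound. For the upper bound, let $X\sim N(0,1)$, let $f$ be the orthonormal Hermite polynomial of degree $d$, and let $\lambda=d/a$ with $a>0$. Mehler's formula gives
$$L=1-(1+a/d)^{-d}\to1-e^{-a}\quad\text{as } d\to\infty .$$
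Since $\|f'\|^2=d$, the choice $g=f/(1+a)$ gives $K\le a/(1+a)$. Maximize the ratio over $a$. ∎

### A.4 Proof of Lemma 3

The transition operator of the chain is $T=Q^*Q$, where $Qu=E\{u(X)\mid W_{\lambda/h}\}$. Thus $T$ is self-adjoint, $0\preceq T\preceq I$, and $\langle u,(I-T)u\rangle=L_u(\lambda/h)$. By stationarity,
$$E\xi_h-\sigma^2=\tfrac12E\{f(X^{(0)})-f(X^{(N)})\}^2=\langle f,\varphi(T)f\rangle,$$
where
$$\varphi(t)=1-Et^N=\frac{1-t}{1-(1-h)t}=\min_x\Big\{\frac{(1-x)^2}{1-h}+\frac{(1-t)x^2}h\Big\}.$$
The spectral theorem now gives
$$E\xi_h-\sigma^2=\min_{u\in L^2(\rho)}\Big\{\frac{\|f-u\|^2}{1-h}+\frac{L_u(\lambda/h)}h\Big\}.$$

For $u\in\mathcal G$, Lemma 1(ii) gives $L_u(\lambda/h)\le h\mathcal E_\lambda(u)$. This proves the upper bound.

For any $u$, Lemma 1(i) gives $L_u(\lambda/h)\ge\inf_g\{\|u-g\|^2+h\mathcal E_\lambda(g)\}$. The lower bound then follows from
$$\frac{\|f-u\|^2}{1-h}+\frac{\|u-g\|^2}h\ge\|f-g\|^2 .\qquad∎$$

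### A.5 Proof of Theorem 2

*Estimation.* We have $0\le K\le1$ and $0\le\xi_h\le2$. By Lemma 3, the bias of $\xi_h$ for $\sigma^2+K$ is at most $h/(1-h)\le\delta/2$. By Hoeffding's inequality, given the past, an average deviates from its mean by more than $\delta/2$ with probability at most $2e^{-R\delta^2/8}\le\gamma/(pM)$. So, with probability at least $1-\gamma$, every round selects a candidate whose value of $K$ is within $2\delta$ of the smallest. We work on this event.

*A tangent upper bound.* Every iterate $\lambda$ is in the convex hull of the $v^j$, so $\lambda_i\ge\varepsilon\tau/p$. Take a minimizing sequence in (2) along which $\|f-g\|^2\to a_0$ and $\|\partial_ig\|^2\to a_i$. Then
$$K(\lambda')\le a_0+\sum_i a_i/\lambda_i'\quad\text{for all }\lambda'>0, \tag{A3}$$
with equality at $\lambda$. Put $d_i=a_i/\lambda_i^2$, so that $\sum_i\lambda_id_i\le1$. The convex function $K$ has a subgradient at $\lambda$. By (A3), that subgradient must be $-d$, the gradient of the smooth upper bound.

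*One round.* Write $\lambda_i^{(j)}=\lambda_i(1+r_i)$. Then $r_i=\alpha(v_i^j/\lambda_i-1)\in[-\alpha,\varepsilon]$, and so
$$\frac1{1+r_i}-1\le-r_i+2\varepsilon|r_i|\le-(1-2\varepsilon)r_i+4\alpha\varepsilon .$$
By (A3),
$$K(\lambda^{(j)})\le K(\lambda)-(1-2\varepsilon)\alpha\,d^T(v^j-\lambda)+4\alpha\varepsilon. \tag{A4}$$

Fix any $\lambda^*\ge0$ with sum $\tau$, and put
$$\lambda^\circ=\sum_j(\lambda_j^*/\tau)v^j=(1-\varepsilon)\lambda^*+\varepsilon(\tau/p)\mathbf 1 .$$
Convexity gives $K(\lambda^\circ)\le K(\lambda^*)+\varepsilon$ and $d^T(\lambda^\circ-\lambda)\ge K(\lambda)-K(\lambda^\circ)$.

Let $x_k$ be the positive part of $K(\lambda)-K(\lambda^\circ)$ after $k$ rounds. Averaging (A4) with weights $\lambda_j^*/\tau$ and adding the selection error $2\delta$ gives
$$x_{k+1}\le(1-3\alpha/4)x_k+6\alpha\varepsilon .$$
Hence $x_M\le e^{-3\alpha M/4}+8\varepsilon\le9\varepsilon$. Taking the infimum over $\lambda^*$ yields $K(\hat\lambda)\le K^*(\tau)+10\varepsilon$.

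*Conclusion.* The first bound on $L$ follows from Theorem 1. For the second, $L_f^{1/2}$ is a seminorm in $f$ bounded by $\|f\|$. Lemma 1(ii) therefore gives
$$L(b\hat\lambda)^{1/2}\le\|f-g\|+\{\mathcal E_{\hat\lambda}(g)/b\}^{1/2}$$
for every $g\in\mathcal G$. By the Cauchy–Schwarz inequality, $L(b\hat\lambda)\le(1+1/b)K(\hat\lambda)$. Finally, the algorithm runs $pMR$ chains of expected length $1/h$. ∎

### A.6 Proof of Theorem 3

We reduce from the maximum cut problem on cubic graphs. It is NP-hard to approximate the optimal value within some fixed factor greater than one (Berman and Karpinski, 1999). Let the graph have $n$ vertices and maximum cut $c^*$. Since $c^*\ge3n/4$, it is NP-hard to approximate $c^*/n$ within some additive constant.

*A singular instance.* Give each vertex $v$ independent standard normal variables $U_v,A_v,B_v$ and the four predictors $U_v\pm A_v$, $U_v\pm B_v$. Standardizing the predictors only rescales the budget, so we omit it and take $\tau=n$. Let $\psi$ be the orthonormal Hermite polynomial of degree three. For a constant $\theta\in(0,1]$ chosen below, put
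$$f^\circ=\sum_vU_v+8\sqrt\theta\sum_{\text{edges }uv}\{\psi(A_u)\psi(B_v)+\psi(B_u)\psi(A_v)\}.$$
Its variance is $(1+192\theta)n$.

At one vertex, let $s$ be the sum of the four precisions and let $e$ be the variance of $E(U\mid W)$. Let $x,y,z$ be eight times the two variances and the covariance of $E\{\psi(A)\mid W\}$ and $E\{\psi(B)\mid W\}$. These are continuous in the four precisions, and $x,y,|z|\le8$. Independence between vertices gives
$$V(\lambda):=\operatorname{Var}E(f^\circ\mid W_\lambda)=\sum_ve_v+\theta\sum_{uv}(x_uy_v+y_ux_v+2z_uz_v).$$

The posterior precision matrix of $(U,A,B)$ is
$$\begin{pmatrix}1+s&\lambda_1-\lambda_2&\lambda_3-\lambda_4\\ \lambda_1-\lambda_2&1+\lambda_1+\lambda_2&0\\ \lambda_3-\lambda_4&0&1+\lambda_3+\lambda_4\end{pmatrix}.$$
Hence $e\le s/(1+s)\le(1+s)/4$. The deficit $D=(1+s)/4-e$ is nonnegative and tends to infinity with $s$. It vanishes exactly on the segment $\lambda=(t,t,1-t,1-t)/2$, $0\le t\le1$. On that segment,
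$$z=0,\qquad x=8\{t/(1+t)\}^3\le t,\qquad y\le1-t,$$
with equalities at $t=0$ and $t=1$.

Thus the bounded continuous function $w=(x+y-1)_++|z|$ vanishes wherever $D$ does. By compactness, for each $\zeta>0$ there is a $C_\zeta\ge1$ such that $w\le\zeta+C_\zeta D$ everywhere. Choose $\theta=1/(24C_\zeta)$.

Decrease each pair $(x_v,y_v)$ by a total of $(x_v+y_v-1)_+$, to get a nonnegative pair $(\bar x_v,\bar y_v)$ with sum at most one. Each edge term in $V$ is at most
$$\bar x_u\bar y_v+\bar y_u\bar x_v+8(w_u+w_v).$$
Placing each vertex $v$ independently on one side of a cut with probability $\bar x_v$ shows that $\sum_{uv}(\bar x_u\bar y_v+\bar y_u\bar x_v)\le c^*$. So, for $\lambda\in\mathcal P_n$,
$$V(\lambda)\le\frac n2-\sum_vD_v+\theta c^*+24\theta\sum_vw_v\le\frac n2+\theta c^*+24\theta\zeta n .$$
Choosing each $t_v\in\{0,1\}$ according to a maximum cut attains $n/2+\theta c^*$.

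*A nonsingular, bounded instance.* Add independent $N(0,\eta^2)$ noise to every predictor, where $0<\eta\le1$. For predicting $f^\circ$, this replaces $\lambda_j$ by $\lambda_j/(1+\eta^2\lambda_j)$. The upper bound on $V$ remains valid, and the value at a maximum cut changes by $O(\eta^2n)$.

Define a polynomial $f^1$ in the new predictors by the formula for $f^\circ$, replacing $U_v,A_v,B_v$ by the corresponding half-sum and half-differences. Its terms have mean zero, and each involves at most two adjacent vertices. Since the graph is cubic,
$$E(f^1-f^\circ)^2=O(\eta^2n),\qquad E(f^1)^4=O(n^2).$$
Let $Y$ be $f^1/(T\sqrt n)$ truncated to $[-1,1]$, where $T\ge1$. Then $TY$ is within $O(\eta+1/T)$ of $f^\circ/\sqrt n$ in $L^2$. Consequently,
$$T^2L^*(\tau)=\tfrac12+192\theta-\theta c^*/n+O(\theta\zeta+\eta+1/T),$$
with an absolute implied constant.

Choose $\zeta$ small, and then choose $\eta$ and $1/T$ less than $\theta\zeta$. An approximation of $L^*(\tau)$ within a small enough additive constant now approximates $c^*/n$ to an accuracy that is NP-hard.

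An algorithm as in the theorem would give such an approximation. Its output satisfies $L^*\le L(\lambda)\le L^*+2\varepsilon_0$. Moreover, $L(\lambda)$ can be estimated by simulation, as half the mean squared change in $Y$ after one measurement and imputation. ∎

### A.7 Proof of Corollary 1

The bound on $E|S|$ is immediate. Write $\lambda=\hat\lambda$ and $\pi_j=\min(1,\omega\lambda_j)$. Replace the noisy measurements one at a time by exact observations made with probability $\pi_j$.

At step $j$, condition on the information $O$ about all other coordinates, including which of them were selected. The conditional law of $X_j$ is log-concave, with some variance $v$. Let $\Gamma\le1$ be the total variance, given $O$, of $E\{f(X)\mid O,X_j\}$. Observing $X_j$ with probability $\pi_j$ reduces the conditional error by $\pi_j\Gamma$ on average.

A log-concave law on the line with variance $v$ satisfies $\operatorname{Var}g\le12v\,E(g')^2$ (Bobkov, 1999). By Lemma 1(i), applied to the conditional law, the part of $\Gamma$ left unexplained by the noisy measurement of $X_j$ is at least
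$$\min_{x}\Big\{(\sqrt\Gamma-x)^2+\frac{x^2}{12v\lambda_j}\Big\}=\frac\Gamma{1+12v\lambda_j}.$$
The noisy measurement therefore reduces the error by at most
$$\Gamma\min(1,12v\lambda_j)\le\pi_j\Gamma+\lambda_j(12v-\omega)_+ .$$
Since $v\le E(X_j^2\mid O)$, Jensen's inequality shows that step $j$ increases the expected error by at most $\lambda_jE(12X_j^2-\omega)_+$.

A standardized log-concave variable satisfies $P(|X_j|>t)\le e^{1-t}$ (Lovász and Vempala, 2007). With $b=(\omega/12)^{1/2}$,
$$E(12X_j^2-\omega)_+\le24e(b+1)e^{-b}\le131e^{-b/2}\le\varepsilon/\tau .$$
The final error is thus at most $L(\hat\lambda)+\varepsilon\le\kappa K^*(\tau)+14\varepsilon$. ∎

### A.8 Proof of Theorem 4

If $Y$ is constant, then $J=\ell=0$. Otherwise, rescale so that $\lambda=\mathbf 1$.

*Lower bound.* Put $m(w)=P(Y=1\mid W=w)$ and $g(x)=E\,m(x+Z)$. The Neyman–Pearson lemma for a normal shift gives
$$g(x')\le\Phi\{\Phi^{-1}(g(x))+|x-x'|\}.$$
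So $u=\Phi^{-1}(g)$ is 1-Lipschitz. Jensen's inequality, given $(X,Y)$, shows that $-E\log\Phi(Yu(X))\le\ell(\lambda)$.

*Upper bound.* Fix a 1-Lipschitz $u$ and condition throughout on $W=w$. The density of $X$ is now a log-concave function times the standard normal density. Hence $\operatorname{Var}u\le1$. Also, the isoperimetric inequality of Bakry and Ledoux (1996) gives, for $r\ge0$,
$$P(u>a)\ge\Phi(z)\quad\Longrightarrow\quad P(u>a-r)\ge\Phi(z+r). \tag{A5}$$

By symmetry assume that $m=P(Y=1)\le1/2$, and define $b\ge\Phi^{-1}(3/4)$ by $\Phi(-b)=m/2$. The entropy of $Y$ is at most $m\log(e/m)\le C_1mb^2$. It suffices to show that $F=-E\log\Phi(Yu)$ is at least a universal multiple of $mb^2$.

Suppose first that $P(Y=1,\,u\le-b/10)\ge m/2$. Since $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, we get $F\ge mb^2/400$.

Otherwise $P(u>-b/10)\ge\Phi(-b)$, and (A5) gives $P(u>-0.6b)\ge\Phi(-b/2)$. On the event $\{Y=-1,\,u>-0.6b\}$ the loss is at least $\Phi(-0.6b)$. Hence, as $b\to\infty$,
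$$F\ge\{\Phi(-b/2)-2\Phi(-b)\}\Phi(-0.6b)=e^{-\{0.305+o(1)\}b^2}.$$
This exceeds $mb^2$ for all $b$ above a universal constant $b_0$.

Finally let $b\le b_0$, so that $m$ is bounded below. Choose a class $y$ with $y\,Eu\le0$. It has probability at least $m$. By Chebyshev's inequality, $Yu\le(2/m)^{1/2}$ with probability at least $m/2$. So $F$ is at least a positive universal constant, while $mb^2$ is bounded.

Average over $W$ and take the infimum over $u$. ∎

### A.9 Proof of Theorem 5

Put $\tau_1=\tau/\varepsilon^2$. On the event in Theorem 2, $K(\hat\lambda)\le K^*(\tau_1)+\varepsilon^2$. Choose $g\in\mathcal G$ with
$$F:=\|f-g\|^2+\mathcal E_{\hat\lambda}(g)\le\min\{1,\,K(\hat\lambda)+\varepsilon^2\}.$$

Fix $\mathcal C$ and $\lambda\in\mathcal P_\tau$. Let $a(W_\lambda)$ be an optimal action and put $c(x)=E\{a(W_\lambda)\mid X=x\}$. Then $c(x)\in\mathcal C$ and $U_{\mathcal C}(\lambda)=\langle f,c\rangle$. Lemma 1(i), with zero in place of $f$, gives $\mathcal E_\lambda(c)\le1$. Hence $B(c)\le\sqrt\tau$.

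Using $g+\varepsilon c$ in (3), we find
$$F-2\varepsilon^2\le\|f-g-\varepsilon c\|^2+\{\mathcal E_{\hat\lambda}(g)^{1/2}+\varepsilon^2\}^2\le F-2\varepsilon\langle f-g,c\rangle+4\varepsilon^2 .$$
Therefore $\langle f-g,c\rangle\le3\varepsilon$.

Let $\psi(x)$ be the point of $\mathcal C$ nearest to $g(x)/\varepsilon$. Both $\varepsilon\psi$ and $g-\varepsilon\psi$ are 1-Lipschitz functions of $g$, so their values of $\mathcal E_{\hat\lambda}$ are at most $\mathcal E_{\hat\lambda}(g)$. Using $g-\varepsilon\psi$ in (2), we find
$$F-\varepsilon^2\le F+2\varepsilon\langle f-g,\psi\rangle+\varepsilon^2 .$$
Therefore $\langle f-g,\psi\rangle\ge-\varepsilon$.

Since $\psi$ maximizes $g^Ta-\varepsilon|a|^2/2$ over $\mathcal C$, we also have $g^T\psi\ge g^Tc-\varepsilon/2$. The three bounds together give $\langle f,\psi\rangle\ge U_{\mathcal C}(\lambda)-4.5\varepsilon$.

By Lemma 1(ii), $L_\psi(\tilde\lambda)\le\varepsilon^4\mathcal E_{\hat\lambda}(\psi)\le\varepsilon^2$. So the action $E\{\psi(X)\mid W_{\tilde\lambda}\}$, which lies in $\mathcal C$, earns on average at least $\langle f,\psi\rangle-\varepsilon$. ∎
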